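# Instance-Optimal Quality/Efficiency Trade-offs for Energy-Based Models with Autoregressive Proposals

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi Rejection Sampling (QRS) approximates a discrete Energy-Based Model (EBM) by filtering independent draws from a proposal. An autoregressive proposal can also be restarted from any prefix. We determine what this ability is worth when the target can only be evaluated on complete sequences. A recursion on the prefix tree defines how much of an EBM's mass is reachable at a given budget, and a new sampler, Nested QRS, reaches it. For every EBM over sequences of length $L$, its trade-off is optimal up to factors $\exp(O(\sqrt{L\log L}))$, among samplers whose guarantees survive relabeling blocks of tokens and raising scores. We then derive the whole minimax trade-off curve for proposals whose next-token accuracy is prescribed position by position. When the per-token errors are small, accurate sampling costs about the fourth root of what any filter of independent draws requires.

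## 1 Introduction

Many text generation tasks specify their target through an unnormalized score $P(x)$ on complete sequences. Eikema et al. (2021) observed that neural language models give good *global* proposals $q$ for such targets. Their sampler, QRS, accepts $x\sim q$ with probability $\min(1,P(x)/\beta q(x))$, so that $\beta$ exchanges efficiency for quality. This raises a question: what is the best trade-off that *any* sampler can extract from $P$ and $q$?

For samplers that select among independent draws, the answer is largely known (Block and Polyanskiy, 2023; Shin et al., 2026). Token-level errors accumulate, and accurate sampling typically takes about $\exp D_{\rm KL}(p,q)$ draws, where $p$ is the normalized target.

However, all the text proposals of Eikema et al. are autoregressive, so a sampler can keep a promising prefix and redraw the rest. This is known to help when one has a good estimate of the value of each prefix (Sinclair and Jerrum, 1989; Rohatgi et al., 2025; Golowich et al., 2026). An EBM supplies no such estimate. We treat that case and make four contributions.

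- We introduce **Nested QRS (NQRS)**, which needs only continuations from $q$ and importance weights of complete sequences.
- We prove that its trade-off is **optimal instance by instance**, up to subexponential factors, in the robust sense of Section 2.2. No assumption is made on $P$.
- We obtain **arbitrarily accurate samples and partition function estimates** under a condition that is also necessary in the same sense.
- We compute the **minimax trade-off curve** for proposals with given token-level accuracy. It improves exponentially on every selection rule.

## 2 Formal Approach

Let $P\ge0$ be an EBM on sequences of $L$ tokens, with $Z=\sum_xP(x)>0$ and $p=P/Z$. The proposal $q$ is autoregressive and its support contains that of $p$. Every nonzero next-token probability of $q$ is at least $1/v$, for an integer $v\ge2$. Asymptotic notation treats $v$ as fixed, and logarithms are natural.

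We group the tokens into $B$ blocks of length $m$, padding if necessary. In this section a *prefix* $z$ consists of whole blocks and has $q(z)>0$. Each possible next block $y$ has $q(y\mid z)\ge1/b$, where $b=v^m$. We write $\mathbb E_y$ for expectation over $y\sim q(\cdot\mid z)$, and set

$$w(x)=P(x)/q(x),\qquad V(z)=\mathbb E_{x\sim q(\cdot\mid z)}\,w(x),\qquad \kappa=5H_{4b},$$

where $H_n$ is the $n$-th harmonic number. Thus $V(\emptyset)=Z$. For $m=\lceil\sqrt{L\log L}\rceil$, both $b$ and $\kappa^B$ are $\exp(O(\sqrt{L\log L}))$.

**Efficiency.** One unit of cost buys one block from $q$ and one evaluation of $w$. Our lower bounds charge only for evaluations, which may be made at arbitrary sequences.

**Quality.** The *mass* of a sampler with output law $\omega$ is

$$M(\omega)=\max\{c:\ c\,\omega(x)\le P(x)\text{ for all }x\}.$$

It controls both total variation distance and KL divergence:

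$$\mathrm{TVD}(p,\omega)\le1-M(\omega)/Z,\qquad D_{\rm KL}(\omega,p)\le\log\big(Z/M(\omega)\big).$$

QRS has mass at least $Z_\beta=\sum_x\min(P(x),\beta q(x))$ and acceptance rate $\mathrm{AR}_\beta=Z_\beta/\beta$.

### 2.1 Nested Quasi Rejection Sampling

Algorithm 1 takes a threshold $\theta>0$ and an inverse budget $\delta\in(0,1]$. It either succeeds, returning a sequence, or returns $\bot$. All calls use fresh randomness. NQRS repeats $\mathrm{Try}(\emptyset,\theta,\delta)$ until it succeeds, so its outputs are i.i.d.

> **Algorithm 1: $\mathrm{Try}(z,\theta,\delta)$**
>
> 1. If $z$ is complete, return $z$ with probability $\min(1,w(z)/\theta)$, and $\bot$ otherwise.
> 2. *Scout.* For $i=1,\dots,4b$, as long as $i\delta/4\le1$, draw $y\sim q(\cdot\mid z)$ and call $\mathrm{Try}(zy,\ \theta,\ i\delta/4)$. Stop at the first success. If there is none, return $\bot$.
> 3. If that success came at index $i$, return its sequence with probability $1/i$. Otherwise continue.
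> 4. *Confirm.* For $i=1,\dots,4b$, draw $y\sim q(\cdot\mid z)$ and call $\mathrm{Try}(zy,\ i\theta/4,\ \delta)$. Return the first success, or $\bot$ if there is none.

Line 1 is the QRS step. Line 4 finds the mass below $z$, but on its own it could visit the entire tree. The scout guards it cheaply, by dividing the budget among the children. Line 3 ensures that a call which often reaches line 4 also succeeds often. As a result, the cost of confirmation is paid once overall and does not compound across blocks.

### 2.2 Formal properties of NQRS

For $\theta\ge0$, define the *detection rate* by $d(x,\theta)=\mathbf 1[w(x)>\theta]$ on complete sequences, and otherwise by

$$d(z,\theta)=\min\Big\{\ \mathbb E_y\,d(zy,\theta),\ \ \min_{\theta_y\ge0,\ \mathbb E_y\theta_y\le\theta}\ \max_y\,d(zy,\theta_y)\Big\}.\tag{1}$$

To interpret (1), imagine concealing the weights below $z$ under a cover of mean height $\theta$. One option is to keep the cover even and shuffle the children, so that a searcher meets an average child. The other is to distribute the cover unevenly, which identifies the children and lets the searcher choose the best one.

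The *reachable mass* at budget $N$ is

$$R_N(z)=\sup\{\theta\ge0:\ d(z,\theta)\ge1/N\},\qquad R_N=R_N(\emptyset),$$

with $\sup\emptyset=0$. The results of this subsection are proved in Appendix A.

**Theorem 1 (guarantees).** *Let $z$ have $j$ blocks remaining, and let $s$ be the success probability of $\mathrm{Try}(z,\theta,\delta)$. For every EBM:*

- *(a) each $x$ is returned with probability at most $\kappa^jq(x\mid z)w(x)/\theta$;*
- *(b) the expected cost is at most $\kappa^j(1+2b^2s)/\delta$;*
- *(c) if $d(z,\theta)\ge\delta$, then $s\ge1/2$.*

Consequently, with $\delta=1/N$ and any $\theta<R_N$, NQRS satisfies

$$M(\omega)\ge\frac{\theta}{2\kappa^B},\qquad \text{expected cost}\le6b^2\kappa^BN.\tag{2}$$

We also have $R_{2/\mathrm{AR}_\beta}\ge Z_\beta/2$. Up to the overhead in (2), NQRS therefore always matches the guarantee of QRS.

To state the converse we must exclude samplers that simply have $p$ built in. Let $q$ be uniform on $\{1,\dots,b\}^B$. Any proposal whose conditional probabilities are multiples of $1/b$ takes this form once each block is represented by the random seed that generates it. A *relabeling* $\pi$ permutes the children of each prefix. Define

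$$\mathcal S(P)=\{P':\ P'\ge P\circ\pi\text{ for some relabeling }\pi\}.$$

A guarantee that holds throughout $\mathcal S(P)$ does not depend on the names of blocks and is not harmed by higher scores. The guarantees of both QRS and NQRS are of this kind.

**Theorem 2 (converse).** *Let $q$ be uniform, $P$ any EBM and $\theta>0$. Consider any randomized algorithm making at most $n$ evaluations, possibly designed with full knowledge of $P$. There are $P'\in\mathcal S(P)$ and a set $S$ with $P'(S)\le\kappa^B\theta$ such that, on input $P'$, the output lies in $S$ with probability at least $1-(n+1)\,d(\emptyset,\theta)$. Moreover, the normalization of $P'$ is within TVD $\kappa^B\theta/Z$ of a relabeling of $p$.*

Let $\mathrm{OPT}_n(P)$ be the supremum of the masses that a single algorithm can guarantee on all of $\mathcal S(P)$, using at most $n$ evaluations in expectation on each member.

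**Main Theorem.** *For uniform $q$, every EBM $P$ and every $n\ge1$,*

$$\frac{R_{\,n/(6b^2\kappa^B)}}{2\kappa^B}\ \le\ \mathrm{OPT}_n(P)\ \le\ 2\kappa^B\,R_{\,20n},$$

*and NQRS achieves the lower bound.*

Up to subexponential factors on both axes, $N\mapsto R_N$ is thus the optimal trade-off curve of $P$.

### 2.3 Practical implications: tuning and estimates

Theorem 1(a) gives $M(\omega)\ge s\theta/\kappa^B$, where $s$ is the acceptance rate at the root. This diagnostic needs no assumption, and estimating $s$ only requires counting successes.

The same counts can be used to tune $\theta$. Appendix B gives a pilot run that finds $\theta\ge R_N/2$ with $s\ge1/4$. It needs an upper bound on $Z/R_N$, but its cost is only polylogarithmic in that bound. Running the pilot at interior prefixes removes the factor $\kappa^B$ from the quality.

**Theorem 3 (arbitrary precision).** *Let $N,G\ge1$ be given, and suppose $R_N(z)\ge V(z)/G$ for every prefix $z$. For $\varepsilon\in(0,1)$, at expected cost $N\cdot\mathrm{poly}(G,b,\kappa^B,1/\varepsilon)$, one can draw a sample with $\mathrm{TVD}(p,\omega)\le\varepsilon$ and compute $\hat Z$ with $\Pr(|\hat Z/Z-1|>\varepsilon)\le\varepsilon$.*

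The condition is necessary for robustly completing every prefix. Suppose it fails at $z$, and apply Theorem 2 below $z$ with $\theta=V(z)/G$. Any algorithm with $n$ evaluations then has TVD at least $1-\kappa^B/G-(n+1)/N$ on some target within $\kappa^B/G$ of a relabeling of $p(\cdot\mid z)$.

## 3 Explicit Trade-offs

### 3.1 Two coins

Let $q$ emit fair bits. Suppose that after every prefix the target's probability of emitting 1 lies in $[0.4,0.6]$, with otherwise arbitrary dependence on the history.

A sampler that selects among an expected $n$ independent draws has $\omega\le nq$, by Wald's identity. When $p$ is i.i.d. with bias $0.6$, the law of large numbers then shows that accurate sampling needs about $e^{0.0201L}$ draws. The next theorem shows that cost about $e^{0.0051L}$ suffices for every target in this family, and that this exponent is optimal.

### 3.2 Proposals with token-level accuracy

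For distributions $p_1\ll p_2$ on tokens and $s\in[0,1]$, let

$$\psi_{p_1,p_2}(s)=-\log\sum_{a:\,p_1(a)>0}p_1(a)^sp_2(a)^{1-s}.$$

This is $1-s$ times the Rényi divergence of order $s$. It is continuous, concave and nonnegative.

Fix reference distributions $\nu_1,\dots,\nu_L$ on $v$ tokens. Let $u$ be uniform and put $\psi_t=\psi_{\nu_t,u}$. We call $(P,q)$ *$\nu$-accurate* if $\psi_{p(\cdot\mid z),q(\cdot\mid z)}\le\psi_t$ for every $t$ and every string $z$ of $t-1$ tokens with $p(z)>0$. The conditionals of $p$ appear only in this promise, and the sampler cannot compute them. Define

$$\Phi(k)=\max_{1\ge s_1\ge\dots\ge s_L\ge0}\ \sum_{t=1}^L\psi_t(s_t)-s_1k.\tag{3}$$

**Theorem 4 (minimax curve).** *There is $\Delta=O(L^{2/3}\log L)$ such that the following hold for all $0\le k\le L^2$.*

- *(a) For every $\nu$-accurate pair, suitably tuned NQRS has mass at least $Ze^{-k-\Delta}$ at expected cost at most $e^{\Phi(k)+\Delta}$. The conclusions of Theorem 3 hold at cost $e^{\Phi(0)+\Delta}\,\mathrm{poly}(1/\varepsilon)$.*
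- *(b) Let $q$ be uniform. For every algorithm making at most $n$ evaluations, there are a $\nu$-accurate $P$ and a set $S$ with $p(S)\le e^{-k}$ and $\omega(S)\ge1-(n+1)e^{-\Phi(k)}$.*

The proof is in Appendix C. Part (b) is an ordinary minimax bound, with no robustness requirement on the algorithm. Since $\Phi$ is 1-Lipschitz, it also shows that the worst-case TVD tends to 1 when $n+1=o(e^{\Phi(0)})$.

**Comparison with independent draws.** Take $\nu_t=\nu$ for all $t$, write $\psi=\psi_t$, and let $P=\nu^{\otimes L}$. A selection rule of mass $e^{-k}$ satisfies $\omega\le(e^kp)^s(nq)^{1-s}$. Summing over $x$ gives

$$\log n\ \ge\ \sup_{0\le s<1}\frac{L\psi(s)-sk}{1-s},\qquad\text{whereas}\qquad\Phi(k)=\max_{0\le s\le1}\big(L\psi(s)-sk\big).$$

At $k=0$, the first expression is $K=D_{\rm KL}(p,q)$ and the second is the Chernoff information. As $\nu\to u$, we have $L\psi(s)/K\to s(1-s)$. At loss $k=fK$ with $0\le f\le1$, the two exponents therefore become

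$$K(1-\sqrt f)^2\qquad\text{and}\qquad K(1-f)^2/4.$$

The case $f=0$ is the fourth-root improvement.

**The order of errors matters.** Suppose that $\ell$ positions each forbid half of the vocabulary, so that $\psi_t(s)=(1-s)\log2$ there. Suppose the remaining positions share a reference $\nu$ of full support. If the hard constraints come last, $\Phi(0)$ is the sum of the per-token Chernoff informations. If they come first and $(L-\ell)D_{\rm KL}(u,\nu)\le\ell\log2$, then $\Phi(0)=\ell\log2$, because $\psi_{\nu,u}(s)\le sD_{\rm KL}(u,\nu)$. In the second case the later errors add nothing to the exponent.

## 4 Related Work

Chatterjee and Diaconis (2018) established the $\exp(\mathrm{KL})$ threshold for importance sampling. Block and Polyanskiy (2023) gave nearly matching bounds for approximate rejection sampling, including the inequality $\omega\le nq$. Deligiannidis et al. (2024), Shin et al. (2026) and Block and Shetty (2026) treat independent Metropolis–Hastings, threshold-free selection and partition function estimation, respectively. All of these works use independent draws.

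The closest results that exploit prefixes are those of Sinclair and Jerrum (1989), Rohatgi et al. (2025) and Golowich et al. (2026). They turn approximate prefix values into accurate samples. The last step of Theorem 3 is a variant of their idea and is not new. Our contribution there is to compute the values from complete sequences at the optimal cost.

Exploring trees by random descent goes back to Knuth (1975), with lower bounds by Stockmeyer (1985) and population methods by Aldous and Vazirani (1994). Rollouts and tree search have been used for inference by Lin et al. (2013) and Buesing et al. (2020). Bennett (1976) estimates normalizing constants at a cost governed by overlap rather than KL divergence, but needs samples from both distributions. We know of no earlier instance-wise characterization in our setting.

Our benchmark combines monotone adversaries (Blum and Spencer, 1995) with instance optimality up to relabeling (Grossman et al., 2020). The loops of Algorithm 1 borrow from Levin's work investment strategy (see Goldreich, 2017) and from Poisson races (Maddison, 2016).

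## 5 Conclusions

For an autoregressive proposal, the best robust trade-off between quality and efficiency is described by recursion (1), and one sampler attains it on every EBM. The gain over filtering independent draws can be exponential.

The result has limits. The subexponential overhead is large at realistic lengths, and we make no empirical claim. Unlike QRS, NQRS bounds its output probabilities without giving them in closed form. Finally, the instance-wise converse does not constrain methods that exploit the content of the text, such as learned value models.

## Appendix A. Properties of NQRS: proofs

### Facts about the detection rate

Induction on (1) shows that $d(z,\cdot)$ takes finitely many values, so the inner minimum is attained. It also shows that $d$ is nonincreasing in $\theta$, nondecreasing in $w$, and invariant under relabeling.

Passing to seeds leaves $d$ unchanged. Indeed, duplicates of a child can all be given the smallest of their thresholds without changing the maximum in (1).

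For every $\beta>0$,

$$\mathbb E_q[\min(1,w/\beta)\mid z]-\theta/\beta\ \le\ d(z,\theta)\ \le\ q(w>\theta\mid z).\tag{4}$$

Both inequalities hold for complete sequences. The right one propagates through the first term of (1). The left one propagates through both terms, because a maximum is at least a mean. Taking $\theta=Z_\beta/2$ gives $d(\emptyset,\theta)\ge\mathrm{AR}_\beta/2$, which is the stated comparison with QRS.

### Theorem 1

We use induction on $j$. All three claims are immediate for $j=0$. For the inductive step, put $H=H_{4b}$ and $c=\kappa^{j-1}$. Note that $\kappa=5H\ge5H_8>12$.

**(a)** By induction, line 3 returns $x$ at index $i$ with probability at most $(1/i)\,c\,q(x\mid z)w(x)/\theta$. Line 4 does so with probability at most $(4/i)\,c\,q(x\mid z)w(x)/\theta$. Summing over $i$ gives the factor $5Hc=\kappa^j$.

**(b)** It suffices to count calls. Let $a_i$ be the probability that the scout first succeeds at index $i$. Line 3 then returns a sequence with probability $s'=\sum_ia_i/i$. Let $s''=s-s'$ be the probability that line 4 returns one.

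Whether a recursive call is reached is independent of its own randomness. The inductive bound is affine in the success probability, so it can be averaged over $y$. The expected cost of scouting is therefore at most

$$\sum_i\frac{4c}{i\delta}(1+2b^2a_i)\le\frac c\delta\,(4H+8b^2s').$$

Line 4 is reached with probability at most $\sum_ia_i\le4bs'$. It makes at most $4b$ calls, and the expected number of those that succeed is $s''$. Its expected cost is thus at most $(c/\delta)(16b^2s'+2b^2s'')$.

The current call adds $1\le c/\delta$. The total is at most

$$\frac c\delta\,(1+4H+24b^2s)\le\frac{\kappa^j}{\delta}(1+2b^2s).$$

**(c)** Let $\rho(y)\ge0$ satisfy $\mathbb E_y\rho=1$. Then $\rho\le b$, so at least $4\rho-1$ of the integers $i\in[1,4b]$ satisfy $i/4<\rho$. Hence $\sum_{i\le4b}\Pr(\rho>i/4)\ge3$.

Suppose that the $i$-th call of a loop succeeds with probability at least $1/2$ whenever $\rho(y)>i/4$. The whole loop then fails with probability at most

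$$\prod_{i\le4b}\big(1-\tfrac12\Pr(\rho>i/4)\big)\le e^{-3/2}<1/4.\tag{5}$$

We exhibit such a $\rho$ for each loop.

For the scout, (1) gives $\mathbb E_yd(zy,\theta)\ge\delta$. Take $\rho\propto d(zy,\theta)$. If $\rho>i/4$, then $d(zy,\theta)>i\delta/4$. In particular $i\delta/4<1$, so the call is permitted, and the inductive hypothesis applies to it.

For confirmation, let $r_y=R_{1/\delta}(zy)$, which is finite by (4). If $\mathbb E_yr_y<\theta$, we could choose $\theta_y>r_y$ with mean $\theta$. Then every $d(zy,\theta_y)$ would be less than $\delta$, contradicting $d(z,\theta)\ge\delta$. So $\mathbb E_yr_y\ge\theta$. Take $\rho\propto r_y$. If $\rho>i/4$, then $r_y>i\theta/4$, and hence $d(zy,i\theta/4)\ge\delta$.

The two loops use independent randomness, so (5) gives $s\ge(3/4)^2>1/2$. ∎

### Theorem 2

For a continuation $x=(i_1,\dots,i_j)$, put $\zeta(x)=\prod_{l\le j}(b/i_l)$. Its mean under $q$ is $H_b^{\,j}\le\kappa^j$.

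*Claim.* For every $z$ and $\theta\ge0$ there is a random relabeling $\pi$ of the subtree below $z$ such that, for every fixed continuation $x$,

$$\Pr_\pi\big[w(z\,\pi(x))>\theta\zeta(x)\big]\le d(z,\theta).\tag{6}$$

For complete $z$, this is the definition of $d$. Otherwise we use induction and distinguish two cases.

- *The first term of (1) is the minimum.* Assign the children to the indices $1,\dots,b$ uniformly at random. Below each child, independently use its inductive relabeling for the threshold $\theta$. The child at index $i_1$ is uniform and $b/i_1\ge1$. The probability in (6) is therefore at most $\mathbb E_yd(zy,\theta)$.
- *The second term is the minimum, attained by $(\theta_y)$.* Order the children by decreasing $\theta_y$. The child at index $i$ has $\theta_y\le\theta b/i$, because $\sum_y\theta_y\le b\theta$. Below it, use its inductive relabeling for $\theta_y$. The probability in (6) is at most $\max_yd(zy,\theta_y)$.

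This proves the claim. Apply it at the root, and set

$$w'(x)=\max\{w(\pi(x)),\ \theta\zeta(x)\},\qquad P'=qw',\qquad S=\{x:\ w'(x)=\theta\zeta(x)\}.$$

Then $P'\in\mathcal S(P)$ and $P'(S)\le\kappa^B\theta$. Also, $P'$ exceeds $P\circ\pi$ by total mass at most $\kappa^B\theta$, which gives the statement about TVD.

Fix the algorithm's coins and run it on the weights $\theta\zeta$. Its queries and its output form at most $n+1$ sequences, none of which depends on $\pi$. By (6), they all lie in $S$ with probability at least $1-(n+1)d(\emptyset,\theta)$. On that event the run on $w'$ is identical. Averaging over the coins and then fixing a suitable $\pi$ completes the proof. ∎

### Main Theorem

The monotonicity and invariance of $d$ show that (2) holds throughout $\mathcal S(P)$ with the same parameters. Letting $\theta$ increase to $R_N$ gives the lower bound.

For the upper bound, take $\theta>R_{20n}$, so that $d(\emptyset,\theta)<1/(20n)$. Stop the algorithm if it attempts more than $4n$ evaluations. By Markov's inequality, this changes its output with probability at most $1/4$ on each member of $\mathcal S(P)$. Theorem 2 then gives $P'$ and $S$ for which the original algorithm has

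$$\omega(S)\ge\frac34-\frac{4n+1}{20n}\ge\frac12.$$

Thus $M(\omega)\le P'(S)/\omega(S)\le2\kappa^B\theta$. Let $\theta$ decrease to $R_{20n}$. ∎

## Appendix B. Tuning and arbitrary precision

### The pilot run

Suppose $R_N(z)\ge V(z)/G>0$. Let $J=\lfloor1+\log_2(Gb^B)\rfloor$ and fix a repetition count $r$. The pilot proceeds as follows.

1. Let $\theta_0$ be the largest weight among $\lceil rN\rceil$ independent completions of $z$.
2. For each $\theta=\theta_02^{-i}$ with $0\le i\le J$, run $\mathrm{Try}(z,\theta,1/N)$ a total of $r$ times.
3. Return the largest $\theta$ whose success frequency is at least $3/8$. Return $0$ if $\theta_0=0$ or no value qualifies.

By (4), $q(w\ge R_N(z)\mid z)\ge1/N$. So $\theta_0\ge R_N(z)$, except with probability $e^{-r}$. We always have $\theta_0\le b^BV(z)\le Gb^BR_N(z)$. The grid therefore contains a point of $[R_N(z)/2,R_N(z))$, where $s\ge1/2$.

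By Hoeffding's inequality, each frequency is within $1/8$ of its mean, except with probability $2e^{-r/32}$. Hence, except with probability $(2J+3)e^{-r/32}$, the returned value has $s\ge1/4$ and satisfies

$$R_N(z)/2\le\theta\le4\kappa^BV(z).\tag{7}$$

The second inequality follows from Theorem 1(a).

### Theorem 3

Associate an independent pilot with each incomplete prefix, running it when first needed and storing the result. There are at most $b^B$ such prefixes. Choose $r$ so that all pilots succeed with probability at least $1-\varepsilon/4$.

Set $\hat V(z)=2G\theta$, where $\theta$ is the pilot's output, and set $\hat V=w$ on complete sequences. If $V(z)=0$, the pilot returns $0$. Condition on successful pilot results. By (7),

$$V\le\hat V\le G'V,\qquad G'=8G\kappa^B.$$

Start $n_0=\lceil4BG'/\varepsilon^3\rceil$ particles at the root. A particle at $z$ draws a Poisson number of blocks with mean $bG'$. It keeps each extension $zy$ as a child with probability $\hat V(zy)/(bG'\hat V(z))$. This is at most 1, because $V(zy)\le bV(z)$.

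The expected number of particles at $z$ is $n_0q(z)\hat V(z)/\hat V(\emptyset)$. Each generation therefore has expected size at most $n_0G'$, and the expected number of draws is at most $Bn_0bG'^2$. Abort, with an arbitrary output, if the number of draws exceeds $4/\varepsilon$ times this bound or if a step is undefined. Given successful pilots, this has probability at most $\varepsilon/4$. Each draw triggers at most one pilot, so Theorem 1(b) gives the claimed cost.

Now consider the process without aborting. Let $Y_j$ be the sum of $V/\hat V$ over generation $j$. This is a martingale. Given generation $j$, the variable $Y_{j+1}$ is a compound Poisson sum of terms in $[0,1]$, so its variance is at most $Y_j$.

Let $T=Y_B$ be the final number of particles. Its mean is $\bar T=n_0Z/\hat V(\emptyset)\ge n_0/G'$, and

$$\mathbb E(T/\bar T-1)^2\le B/\bar T\le\varepsilon^3/4.$$

Put $\hat Z=T\hat V(\emptyset)/n_0$, so that $\hat Z/Z=T/\bar T$. By Chebyshev's inequality, its relative error exceeds $\varepsilon$ with probability at most $\varepsilon/4$.

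Output a uniformly chosen final particle, or an arbitrary sequence if $T=0$. Let $F_A$ be the conditional probability that the output lies in a set $A$. Then $\omega(A)=\mathbb EF_A$ and $p(A)=\mathbb E[F_AT/\bar T]$. Thus

$$|\omega(A)-p(A)|\le\mathbb E|T/\bar T-1|\le\varepsilon/2.$$

Adding the probabilities of pilot failure and of aborting proves both claims. ∎

## Appendix C. The minimax curve

### Theorem 4(a)

Take $m=\lceil L^{2/3}\rceil$. Padding positions have $\psi_t=0$ and do not change $\Phi$. For $g\ge0$, define

$$\Phi_t(g)=\max_{1\ge s_{t+1}\ge\dots\ge s_L\ge0}\ \sum_{i>t}\psi_i(s_i)-s_{t+1}g,$$

with $s_{L+1}=0$. Then $\Phi_0=\Phi$ and $\Phi_L=0$. Choosing $s_t=s_{t+1}$ shows that $\Phi_t\le\Phi_{t-1}$.

**One token.** Let $z$ have $t-1$ tokens and $p(z)>0$. Write $r_a=p(a\mid z)/q(a\mid z)=V(za)/V(z)$, so that $r_a\le v$. We claim that for every $g\ge0$ there is a distribution $\tilde q$ on $\{a:r_a>0\}$ with

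$$g':=g+\mathbb E_{\tilde q}\log r\ge0,\qquad D_{\rm KL}(\tilde q,q(\cdot\mid z))+\Phi_t(g')\le\Phi_{t-1}(g).\tag{8}$$

To see this, consider

$$f(\tilde q,s)=D_{\rm KL}(\tilde q,q(\cdot\mid z))-s_t\big(g+\mathbb E_{\tilde q}\log r\big)+\sum_{i>t}\psi_i(s_i),$$

where $s_t\ge s_{t+1}\ge\dots\ge s_L\ge0$ and $s_{t+1}\le1$, with no upper bound on $s_t$. The function is continuous, convex in $\tilde q$ on a compact simplex, and concave in $s$ on a convex set. Under these conditions, Sion's (1958) theorem gives $\min_{\tilde q}\sup_sf=\sup_s\min_{\tilde q}f$.

By the Gibbs variational formula,

$$\min_{\tilde q}f=-\log\sum_{a:\,r_a>0}q(a\mid z)\,r_a^{s_t}\ -\ s_tg+\sum_{i>t}\psi_i(s_i).$$

For $s_t\le1$, accuracy bounds this by $\Phi_{t-1}(g)$. For $s_t>1$, Jensen's inequality shows that it is at most its value at $s_t=1$. Some $\tilde q$ therefore has $\sup_sf\le\Phi_{t-1}(g)$. Letting $s_t\to\infty$ forces $g'\ge0$. Taking $s_t=s_{t+1}$ and maximizing gives the second part of (8).

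**One block.** Put

$$h=1+k+L\log v,\qquad\tau=\frac1{(1+\log v)\sqrt m},\qquad\lambda=\frac{1+\log2h}{\tau}.$$

Start from a prefix $z$ of $t$ tokens with $V(z)>0$, and from $g\in[0,k+t\log v]$. Generate a block $y$ by applying (8) at each token and updating $g$. Let $\tilde Q$ be the law of the block, $g_y$ the final value of $g$, and $D_y$ the sum of the $m$ divergences. On every path,

$$0\le g_y\le g+m\log v,\qquad D_y+\Phi_{t+m}(g_y)\le\Phi_t(g).\tag{9}$$

The variable $W=\log(V(zy)/V(z))-(g_y-g)$ has mean zero under $\tilde Q$ and is at most $h-1$. Markov's inequality applied to $h-1-W$ gives $\tilde Q(W\ge-1)\ge1/h$.

At each token, $\xi=\log(\tilde q/q)$ is at most $\log v$. It also satisfies $\mathbb E_{\tilde q}\xi^2\le(1+\log v)^2$, since $x\log^2x\le1$ on $(0,1]$. Using $e^x\le1+x+x^2$ for $x\le1$, we obtain

$$\mathbb E_{\tilde q}e^{\tau\xi}\le\exp(\tau\,\mathbb E_{\tilde q}\xi+1/m).$$

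Iterating over the block and applying Markov's inequality, $\log(\tilde Q(y)/q(y\mid z))$ exceeds $D_y+\lambda$ with probability at most $e^{1-\tau\lambda}=1/(2h)$. So with $\tilde Q$-probability at least $1/(2h)$,

$$V(zy)\ge V(z)e^{g_y-g-1}\qquad\text{and}\qquad q(y\mid z)\ge\tilde Q(y)e^{-D_y-\lambda}.\tag{10}$$

**Induction over blocks.** Let $\Lambda=\lambda+\log2h$. Let $z$ have $t$ tokens, $j$ blocks remaining and $V(z)>0$. For $g\in[0,k+t\log v]$ and $\theta\ge0$, we show that

$$V(z)\ge\theta e^{g+j+1}\quad\Longrightarrow\quad d(z,\theta)\ge e^{-\Phi_t(g)-j\Lambda}.\tag{11}$$

For $j=0$ we have $w(z)>\theta$, so $d=1$. For $j\ge1$ we bound both terms of (1).

For the first term, every block satisfying (10) meets the hypothesis of (11) with $g_y$ and $j-1$. By (9), such a block has

$$q(y\mid z)\,d(zy,\theta)\ge\tilde Q(y)\,e^{-\Phi_t(g)-\lambda-(j-1)\Lambda}.$$

Summing over these blocks gives the required bound.

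For the second term, suppose $\mathbb E_y\theta_y\le\theta$. The mean of $\theta_y/V(zy)$ under $p(\cdot\mid z)$ is at most $\theta/V(z)$. Some child with $V(zy)>0$ therefore has $V(zy)\ge\theta_ye^{g+j+1}$. Induction and $\Phi_{t+m}\le\Phi_t$ give the bound. This proves (11).

At the root, (11) gives $R_N\ge Ze^{-k-B-1}$ for $\log N=\Phi(k)+B\Lambda$, and (2) applies. Taking $g=0$ at every prefix verifies the hypothesis of Theorem 3, with $G=e^{B+1}$ and $\log N=\Phi(0)+B\Lambda$. Finally, $B\Lambda$, $\log b$ and $B\log\kappa$ are all $O(L^{2/3}\log L)$. ∎

### Theorem 4(b)

We construct a random value function $V\ge1$, token by token, starting from $V(\emptyset)=e^k$. At each string $z$ of length $t-1$, let $(r_a)$ be an independent uniformly random permutation of the vector $v\nu_t$. Set

$$V(za)=\max\{1,\ \eta\,V(z)\,r_a\},$$

where $\eta\in[0,1]$ is chosen so that these values average to $V(z)$. Such an $\eta$ exists by continuity. Let $P(x)=q(x)V(x)$ on complete sequences.

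**This EBM is $\nu$-accurate.** Put $c=1/V(z)$. The ratio $r'_a=V(za)/V(z)$ lies between $r_a$ and $c$. For $0<s\le1$, the concave function $x\mapsto x^s-sc^{s-1}x$ is maximal at $c$. It is therefore at least as large at $r'_a$ as at $r_a$. Both vectors have mean 1, so averaging gives $\mathbb E_q(r')^s\ge\mathbb E_qr^s=e^{-\psi_t(s)}$. The case $s=0$ follows by continuity.

**Large weights are rare.** Fix a sequence $x$, and let $r_1,\dots,r_L$ be the permuted entries along its path. They are independent. The value 1 is absorbing, so $V(x)>1$ implies $e^k\prod_{i\le t}r_i>1$ for every $t$.

Take $(s_t)$ attaining the maximum in (3). Raise the $t$-th inequality to the power $s_t-s_{t+1}\ge0$ and multiply. This gives $e^{s_1k}\prod_tr_t^{s_t}\ge1$, with every $r_t>0$. By Markov's inequality, $\Pr(V(x)>1)\le e^{-\Phi(k)}$.

Let $S=\{x:V(x)=1\}$, so that $p(S)\le e^{-k}$. As in the proof of Theorem 2, compare the algorithm's run with its run on the constant weight 1. With probability at least $1-(n+1)e^{-\Phi(k)}$, the two runs coincide and the output lies in $S$. Fixing a suitable realization of $V$ completes the proof. ∎
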